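# Exact Error of Misspecified Linear Offline Policy Evaluation down to the Critical Sample Size

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the linear direct method (DM) for offline policy evaluation with misspecified features. Miyaguchi (2021) showed that, for a fixed compatible feature map, its error converges to an inner product of two residuals. We determine the error when the number of features is comparable to the sample size $n$ and compatibility is weak or absent, under only a moment condition on the features. The error is governed by a random, episode-dependent reweighting of the data. If this reweighting is stable, the error equals a doubly robust term plus a new leverage term, up to $O_P(n^{-1/2})$. The new term can make linear DM inconsistent even when the value function and the density ratio are both realizable. For features whose quadratic forms concentrate, we find the exact sample size above which the original formula holds at the root-$n$ rate and below which this rate is lost. In a Gaussian linear MDP, the error below the threshold has a Cauchy limit.

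## 1 Introduction

Offline policy evaluation (OPE) asks for the value $J(\pi)$ of a policy when the only information on the environment is a fixed log of transitions. The basic estimator is linear DM, also known as LSTDQ (Lagoudakis and Parr, 2003). It solves the empirical Bellman equation in the span of $K$ features.

Features are rarely correctly specified, and Miyaguchi (2021, Theorem 6) found what linear DM does when they are not. If the projected Bellman equation is nonsingular, a condition called *compatibility*, the error converges to $-\langle\mathcal R_B\mathcal R_\chi\rangle_\mu/(1-\gamma)$. The two factors are the residuals of the value function and of the density ratio, so linear DM is doubly robust. That analysis typically needs more than $K^2$ samples. Later analyses need fewer (Table 1), but they still treat the empirical equation as a small perturbation of the population equation.

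In this paper we characterize the error when the perturbation is not small. Our main result reads

$$\hat J(\pi)-J(\pi)=-\frac{\langle\mathcal R_B^\Omega\,\mathcal R_\chi\rangle_\mu+\mathcal L^\Omega}{1-\gamma}+O_P(n^{-1/2}).\qquad\text{(informal)}$$

Here $\Omega$, the *tilt*, is a function of an episode that solves a fixed-point equation. The result allows $K\asymp n$. It requires neither compatibility nor any independence or concentration property of the feature coordinates.

We then ask when the original formula survives. Let $\rho_1\ge\dots\ge\rho_K$ be the canonical correlations between the features and their temporal differences. If quadratic forms of the features concentrate, there is a phase transition exactly at

$$n=\kappa:=\sum_{k=1}^K\rho_k^{-2}.$$

Table 1: Analyses of linear DM. Sample sizes are shown for well-conditioned features, ignoring logarithms.

| | Sample size | Conclusion |
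|---|---|---|
| Miyaguchi (2021) | $n\gtrsim K^2/\rho_K^2$ | exact limit |
| Perdomo et al. (2023) | $n\gtrsim K/\rho_K^2$ | upper bound |
| Lin et al. (2024) | $n\gg K^{3/2}$, with $\rho_K\gtrsim1$ | expansion with first-order bias |
| Theorem 2 | any $n$ with a stable tilt, including $n\asymp K$ | exact error up to $O_P(n^{-1/2})$ |
| Theorem 7 | $n>\kappa$ versus $n\le\kappa$ | sharp threshold |

Section 2 introduces the setting and the tilt. Section 3 states the results, Section 4 compares them with earlier work, and Section 5 discusses limitations. Full proofs are in the appendix.

## 2 Preliminary

### 2.1 Basic Notation

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_*$ for the nuclear norm. For a random $X$, let $\|X\|_q=(\mathbb E|X|^q)^{1/q}$. The mean of $f$ under $\mu$ is $\langle f\rangle_\mu$.

Two numbers $p\ge4$ and $L\ge2$ are fixed, also along sequences of instances. The constant $C$ depends only on them and may change from line to line.

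### 2.2 Problem Setup

Consider a Markov decision process (MDP) with rewards in $[-1,1]$, mean reward $\bar r$ and discount $\gamma\in[0,1)$. The target policy $\pi$ induces a state-action transition operator $P$ and an initial law $p_0^\pi$. Its occupancy and value are

$$\nu=(1-\gamma)\sum_{h\ge0}\gamma^hp_0^\pi P^h,\qquad J(\pi)=\frac{\langle\bar r\rangle_\nu}{1-\gamma}.$$

The data are $n$ i.i.d. episodes. An episode is a list of $H$ transitions $(s_j,a_j,r_j,s_j')$, where $H\ge 1$ may be random with $\mathbb EH<\infty$. Each query $(s_j,a_j)$, and the decision to make it, may depend arbitrarily on the earlier part of the episode. Given the query, $r_j$ and $s_j'$ are drawn independently from the MDP.

The data marginal $\mu$ is defined by $\langle f\rangle_\mu=\mathbb E[\sum_jf(s_j,a_j)]/\mathbb EH$. We assume $\nu/\mu\in L^2(\mu)$, only so that the residuals below are defined.

### 2.3 Assumption on Features

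Let $\phi(s,a)\in\mathbb R^K$ be a feature map with span $\mathcal F_\phi$, and suppose $\psi_\pi(s)=\mathbb E_{a\sim\pi(\cdot|s)}\phi(s,a)$ exists. An episode gives a reward vector $r\in\mathbb R^H$ and two matrices $\Phi,D\in\mathbb R^{H\times K}$. Their rows are $\phi(s_j,a_j)^\top$ and $(\phi(s_j,a_j)-\gamma\psi_\pi(s_j'))^\top$, respectively.

**Assumption 1** (Moment equivalence). *The matrices $\Sigma=\mathbb E\Phi^\top\Phi$ and $\Lambda=\mathbb ED^\top D$ are finite and nonsingular. For all $x\in\mathbb R^K$,*
$$\|\Phi x\|_{4p}\le L\|\Phi x\|_2,\qquad\|Dx\|_{4p}\le L\|Dx\|_2 .$$

The moment bounds hold with $L$ independent of $K$ when the entries are polynomials of bounded degree in Gaussian or Rademacher variables. They also hold for mixtures of such laws with weights bounded below, such as one block of features per action. For a fixed bounded feature map and bounded $H$, they hold for every $p$ with some $L$.

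### 2.4 Linear Direct Estimators

With $x_0=\langle\phi\rangle_{p_0^\pi}$, linear DM is

$$\hat A=\frac1n\sum_i\Phi_i^\top D_i,\qquad\hat\theta=\hat A^{-1}\frac1n\sum_i\Phi_i^\top r_i,\qquad\hat J(\pi)=x_0^\top\hat\theta .$$

If $\hat A$ is singular, we count the error as infinite.

The estimate is unchanged under $(\Phi,D,x_0)\mapsto(\Phi M,DM',M'^\top x_0)$ for invertible $M,M'$. Unless stated otherwise, we therefore use *canonical coordinates*, in which

$$\Sigma=\Lambda=I,\qquad A:=\mathbb E\Phi^\top D=\operatorname{diag}(\rho_1,\dots,\rho_K),\qquad1\ge\rho_1\ge\dots\ge\rho_K\ge0 .$$

Compatibility means $\rho_K>0$. We write $Q_\theta\in\mathcal F_\phi$ for the function with coefficient $\theta$ in these coordinates. Its temporal-difference errors are $r-D\theta$, and $\langle Q_\theta\rangle_{p_0^\pi}=x_0^\top\theta$.

### 2.5 Tilts

An episode with high leverage partly fits itself, which shrinks its own residual. The next definition describes this effect at the population level.

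**Definition 1** (Tilt). *A tilt is a bounded function $\Omega$ of an episode, with values in the invertible $H\times H$ matrices, such that*
$$Y:=\Phi^\top\Omega D,\qquad G:=(\mathbb EY)^{-1}$$
*is well defined. Its defect is*
$$\Delta:=I+\tfrac1nDG\Phi^\top-\Omega^{-1},$$
*and it is exact if $\Delta=0$ almost surely. Its index $\lambda$ is the spectral radius of the linear map*
$$\mathcal T(V):=\tfrac1n\mathbb E[GYVY^\top G^\top].$$

**Definition 2** (Stability). *A tilt is stable if $\|\Omega\|\le L$ almost surely and*
$$\|\Delta\|_p\le L/\sqrt n,\qquad|G|^2\le Ln,\qquad\lambda\le1-1/L .$$

The equation $\Delta=0$ may have several solutions. The index selects one of them.

**Proposition 1.** *Under Assumption 1, at most one exact tilt has $\lambda<1$.*

## 3 Main Results

We first characterize the error for general features. We then use the characterization to locate the critical sample size.

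### 3.1 Error of Linear DM

**Definition 3** (Residual functions). *For a tilt $\Omega$, let*
$$\theta_\Omega=G\,\mathbb E[\Phi^\top\Omega r],\qquad\delta=r-D\theta_\Omega,\qquad\sigma=\|\delta\|_{4p}.$$
*Let $w^\sharp$ be the $L^2(\mu)$-projection of $\nu/\mu$ onto $\mathcal F_\phi$. The residual functions are*
$$\mathcal R_B^\Omega=\bar r+\gamma PQ_{\theta_\Omega}-Q_{\theta_\Omega},\qquad\mathcal R_\chi=\nu/\mu-w^\sharp .$$

The residuals of Miyaguchi (2021) are $\mathcal R_\chi$ and $\mathcal R_B:=\mathcal R_B^I$.

**Definition 4** (Leverage term). *With $\mathbf w=(w^\sharp(s_j,a_j))_{j\le H}$, let*
$$\mathcal L^\Omega=\mathbb E[\mathbf w^\top(I-\Omega)\delta]/\mathbb EH .$$

**Theorem 2.** *Suppose that Assumption 1 holds and that $\Omega$ is a stable tilt with $\sigma<\infty$. For every $u>0$, with probability at least $1-C(\|G\|^2/n)^{p/6}-Cu^{-p/2}$,*
$$\left|\hat J(\pi)-J(\pi)+\frac{\langle\mathcal R_B^\Omega\mathcal R_\chi\rangle_\mu+\mathcal L^\Omega}{1-\gamma}\right|\le\frac{u\,\sigma\,|G^\top x_0|}{\sqrt n}.\tag{1}$$
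*The constant $C$ does not depend on $K$, $H$, $\gamma$, $\pi$ or $p_0$.*

*Proof.* (Sketch.) We move from $\mathbb EY$ to $\hat A$ by inserting one episode at a time. The tilt equation makes the inverse nearly a martingale. The inverse of a nonsymmetric matrix has no a priori bound, so we control it by a second, quadratic near-martingale, which exists because $\lambda<1$. The full proof is in Sections A and B. ∎

#### 3.1.1 Implications and Interpretations

**The classical formula.** If $\Omega$ is a constant multiple of $I$, then $\mathcal R_B^\Omega=\mathcal R_B$ and $\mathcal L^\Omega=0$. For a fixed compatible instance with bounded features and bounded $H$, the tilt $\Omega=I$ has defect and index $O(1/n)$. Taking $p=8$ and $u=n^{1/3}$, the Borel–Cantelli lemma recovers the almost-sure limit of Miyaguchi (2021) for i.i.d. episodes.

**Weak compatibility.** Theorem 2 needs only $\|G\|=o(\sqrt n)$. The sampling noise in $\hat A$ has norm of order $\sqrt{K/n}$, so it may far exceed the smallest singular value of $\mathbb EY$.

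**Failure of double robustness.** When $H=1$ and $\Omega>0$, the tilt reweights transitions according to their endpoints. Linear DM then evaluates $\pi$ under a distorted transition kernel. This can destroy consistency. It can also remove a singularity.

**Proposition 3.** *Fix $\gamma\in(0,1)$ and a rational $\alpha\in(0,1)$. Let $t>0$ solve*
$$\frac1{1+t(1-\gamma)}+\frac1{1+t(1+\gamma)}=2(1-\alpha).$$
*There are sequences of finite MDPs with $H=1$ and $K/n\to\alpha$, satisfying Assumption 1 for some $L$, of each of the following kinds.*

1. *The instances are compatible and on-policy, and $\mathcal R_B=\mathcal R_\chi=0$. Nevertheless,*
$$\hat J(\pi)-J(\pi)=\frac{\gamma^2t}{(1-\gamma)(1+t)}+O_P(n^{-1/2}).$$
2. *The instances are incompatible, but they have a stable tilt with $\|G\|=O(1)$.*

#### 3.1.2 Sufficient Conditions for Stability

Suppose $\rho_K>0$. Choose any factorization $A^{-1}=M_DM_\Phi^\top$ into square matrices, and put

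$$B=\operatorname{ess\,sup}\max\{|\Phi M_\Phi|^2,|DM_D|^2\},\qquad v=\max\{\|M_\Phi\|^2,\|M_D\|^2\}.$$

For $M_\Phi=M_D=A^{-1/2}$ we have $v=1/\rho_K$. If the columns of $\Phi$ and $D$ are bounded in canonical coordinates, this choice also gives $B\lesssim\sum_k\rho_k^{-1}$.

**Proposition 4.** *If $n\ge8Bv$, there is an exact stable tilt, and it satisfies $\|G\|\le3v/2$.*

Thus Theorem 2 covers general bounded features with $K$ proportional to $n$, with no logarithmic loss.

#### 3.1.3 Error without Stability

A regularized tilt equation can be solved for every instance. It identifies the error whenever the fit does not blow up. For $\eta\in(0,1]$, let

$$Z=\begin{pmatrix}\Phi&0\\0&D\end{pmatrix},\qquad\mathsf i=\begin{pmatrix}0&I\\-I&0\end{pmatrix},\qquad\zeta=\eta I+\mathsf i,$$

and consider

$$\mathsf G^{-1}=\eta I+\mathbb E[Z^\top\mathsf WZ],\qquad\mathsf W=\big(\zeta^{-1}+\tfrac1nZ\mathsf GZ^\top\big)^{-1},\qquad\mathsf G+\mathsf G^\top\succeq0.\tag{2}$$

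Let $\hat\beta=\hat A^{-\top}x_0$, and let $\hat\Sigma,\hat\Lambda$ be the sample versions of $\Sigma,\Lambda$. We measure the size of the fit by

$$\hat N^2=\hat\beta^\top(I+\hat\Sigma)\hat\beta\cdot\hat\theta^\top(I+\hat\Lambda)\hat\theta,$$

with $\hat N=\infty$ if $\hat A$ is singular.

**Theorem 5.** *Suppose that Assumption 1 holds, $K\le Ln$ and $\|r\|_{4p}<\infty$. Then (2) has a unique solution. Define*
$$J_\eta=\binom0{x_0}^{\!\top}\mathsf G\,\mathbb E\Big[Z^\top\mathsf W\zeta^{-1}\binom r0\Big].$$
*With probability at least $1-C_\eta(n^{-p/6}+u^{-p/2})$, where $C_\eta$ depends only on $(p,L,\eta)$,*
$$|\hat J(\pi)-J_\eta|\le\frac\eta2\hat N+\frac{u|x_0|\,\|r\|_{4p}}{\sqrt n}.$$

The proof is in Section C. Consider any sequence with $|x_0|\|r\|_{4p}=O(1)$ and $\hat N=O_P(1)$. Then $\hat J(\pi)-J_{\eta_n}\to0$ in probability whenever $\eta_n\to0$ slowly enough. In this sense blow-up is the only way in which the error can stay random.

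#### 3.1.4 Dependent Data

The quantities $B$ and $v$ also improve the original theorem in its full generality. Suppose for this subsection that the data are $n$ dependent transitions, as in Miyaguchi (2021). Assume their $\varphi$-mixing coefficients satisfy $1+2\sum_{h\ge1}\sqrt{g(h)}\le G_{\rm mix}$. Population quantities now refer to the average of the $n$ marginal laws. We take $\Omega=I$ and do not assume moment equivalence.

**Proposition 6.** *Let $w=\Phi A^{-\top}x_0$ and $\varepsilon\in(0,1)$. Suppose $n\ge C_0G_{\rm mix}^2Bv\log^4(2K/\varepsilon)$, where $C_0$ is a universal constant. Then there is an event $\mathcal E$ of probability at least $1-\varepsilon$ such that*
$$\mathbb E\Big[1_{\mathcal E}\Big|\hat J(\pi)-J(\pi)+\frac{\langle\mathcal R_B\mathcal R_\chi\rangle_\mu}{1-\gamma}\Big|\Big]\le\sqrt{\frac{2G_{\rm mix}}n}\,\|w\delta\|_2+\frac{4G_{\rm mix}B}n\|w\|_2\|\delta\|_2 .$$

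In the notation of Miyaguchi (2021), the choice $M_\Phi=(2\|F_\gamma^\sharp\|)^{1/2}I$ gives $v\le B\le2\|F_\gamma^\sharp\|/c_*$. Up to logarithms, our sample-size condition is therefore never stronger than the original one. For bounded canonical coordinates it is $n\gtrsim\rho_K^{-1}\sum_k\rho_k^{-1}$, in place of $K^2/\rho_K^2$.

### 3.2 The Critical Sample Size

We return to independent data and take $H=1$.

**Definition 5** (Homogeneity). *Let $z=(\Phi,D)^\top\in\mathbb R^{2K}$. The features are homogeneous if $\|z^\top Mz-\mathbb Ez^\top Mz\|_p\le L|M|$ for every matrix $M$.*

This holds when $z$ is a linear image of independent standardized variables with bounded $2p$-th moments (Whittle, 1960). It does not restrict the reward, which may be arbitrarily misspecified. Put

$$\varsigma^2(t)=\sum_k\frac{x_{0,k}^2}{\rho_k^2+t}.$$

**Theorem 7.** *Consider a sequence of homogeneous instances satisfying Assumption 1, with $x_0\ne0$, $\limsup K/n<1$ and $n\rho_K^2\to\infty$.*

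1. *If $\limsup\kappa/n<1$, then*
$$\hat J(\pi)-J(\pi)=-\frac{\langle\mathcal R_B\mathcal R_\chi\rangle_\mu}{1-\gamma}+O_P\Big(\frac{\sigma\,\varsigma(0)}{\sqrt n}\Big).$$
2. *Suppose that $\liminf\kappa/n\ge1$ and that the reward has conditional variance at least $1/L$. Then there is $c_0>0$ such that, for every deterministic sequence $j_n$ and every $u>0$,*
$$\liminf_n\ \mathbb P\Big(|\hat J(\pi)-j_n|>\frac{u\,\varsigma(K/n)}{\sqrt n}\Big)\ge c_0 .$$

*Proof.* (Sketch.) The tilt $\Omega=1-K/n$ has small defect and index at most $\kappa/n+o(1)$, which gives part 1. For part 2 we solve a regularized tilt equation explicitly. The solution shows that the weights placed on the rewards diverge. See Section D. ∎

The scales $\varsigma(0)$ and $\varsigma(K/n)$ are comparable unless $\varsigma(0)$ is dominated by directions with $\rho_k^2\ll K/n$. When they are comparable and $\sigma=O(1)$, part 2 rules out the conclusion of part 1 for every centering.

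The threshold can be smaller than $K/\rho_K^2$ by almost a factor of $K$. For example, if $\rho_K^{-2}=K/\log K$ and the other correlations are of order one, then $\kappa\asymp K$.

Below the threshold, consistency itself can fail.

**Proposition 8.** *Fix $\gamma\in(0,1)$. Consider the one-action MDP on $\mathbb R^K$ with $s'\sim N(\gamma s,(1-\gamma^2)I)$, $p_0=N(e_1,I)$ and independent random signs as rewards. Let $\phi(s)=s$, $\mu=N(0,I)$ and $H=1$, so that $\kappa=K/(1-\gamma^2)$. Suppose $n/\kappa\to\beta$.*

*If $\beta>1$, the error is $O_P(n^{-1/2})$. If $1-\gamma^2<\beta<1$, it converges in law to a centered Cauchy variable with scale*
$$\frac{\sqrt{1-\beta}}{\gamma\sqrt{1-\gamma^2}}.$$

## 4 Related Work

The inner-product identity, and the orthogonality argument that we reuse to derive it, are due to Miyaguchi (2021). Perdomo et al. (2023) bound the error of LSTD by an operator-norm perturbation argument. Amortila et al. (2023) study its approximation factor with infinite data. Under realizability, Amortila et al. (2026) obtain a dimension-free leading term governed by $(1-\gamma)^2\varsigma^2(0)$, which they call feature-dynamics coverage. Their burn-in depends on $K$ and on the smallest singular value of $A$. Theorem 7 gives the exact burn-in for homogeneous features.

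LSTD is an instrumental-variable estimator (Bradtke and Barto, 1996). For general Z-estimators, Lin et al. (2024) derive a bias of order $K/n$ when $n\gg K^{3/2}$. The tilt accounts for this bias to all orders in $K/n$. Cauchy-type limits are classical for unidentified instrumental-variable models (Phillips, 1989). In Proposition 8, by contrast, every canonical correlation is bounded away from zero.

Brellmann et al. (2024) analyze regularized on-policy LSTD in a proportional regime. Their randomness comes from random feature weights, and they assume that the empirical transition model has a positive definite symmetric part.

The tilt equation is of the type introduced by Marchenko and Pastur (1967), and it resembles the coherent potential approximation of Soven (1967). Sample-dependent weights appear in the covariance models of El Karoui (2009) and Louart and Couillet (2018). The recent local laws of Fan et al. (2026) and Ma and Misiakiewicz (2026) concern symmetric matrices and assume concentration of quadratic forms. Theorem 9 below needs neither property.

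The idea of inserting samples one at a time while removing population mass, so that the inverse is nearly a martingale, comes from the ridge-regression analysis of Cheng and Montanari (2024). It is related to the random characteristics of von Soosten and Warzel (2019). We add the random tilt and the quadratic process that replaces positivity. The block embedding behind Theorems 5 and 7 is a form of Girko's (1984) Hermitization.

## 5 Concluding Remarks

We have characterized the error of misspecified linear DM beyond the perturbative regime. Double robustness holds when the tilt is a constant scalar, and it can fail otherwise. For homogeneous features, the required sample size is determined by the whole spectrum of canonical correlations.

**Limitation.** Theorems 2, 5 and 7 require independent episodes, and their constants grow quickly with $L$. Tabular features of growing dimension violate Assumption 1 with fixed $L$, so among our error bounds only Proposition 6 covers them. The converse is proved for homogeneous features, and we do not show in general that stability is necessary. Our negative results concern linear DM, not all estimators.

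**Future Work.** Natural next steps are a limit law for the remainder in (1), a tilt equation for one long trajectory, and universality of the Cauchy limit.

## References

- Amortila, Huang, Krishnamurthy and Jiang (2026). A unifying view of coverage in linear off-policy evaluation. arXiv:2601.19030.
- Amortila, Jiang and Szepesvári (2023). The optimal approximation factors in misspecified off-policy value function estimation. arXiv:2307.13332.
- Bradtke and Barto (1996). Linear least-squares algorithms for temporal difference learning. *Machine Learning*.
- Brellmann, Berthier, Filliat and Frehse (2024). On double descent in reinforcement learning with LSTD and random features. *ICLR*.
- Cheng and Montanari (2024). Dimension free ridge regression. *Ann. Statist.*
- El Karoui (2009). Concentration of measure and spectra of random matrices. *Ann. Appl. Probab.*
- Fan, Ma, Paquette and Wang (2026). Anisotropic local law for non-separable sample covariance matrices. arXiv:2602.17960.
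- Girko (1984). Circular law. *Theory Probab. Appl.*
- Junge (2002). Doob's inequality for non-commutative martingales. *J. Reine Angew. Math.*
- Junge and Xu (2005). On the best constants in some non-commutative martingale inequalities. *Bull. London Math. Soc.*
- Lagoudakis and Parr (2003). Least-squares policy iteration. *JMLR*.
- Lin, Su, Mou, Ding and Wainwright (2024). When is it worthwhile to jackknife? arXiv:2411.02909.
- Louart and Couillet (2018). Concentration of measure and large random matrices with an application to sample covariance matrices. arXiv:1805.08295.
- Ma and Misiakiewicz (2026). The anisotropic local law for sample covariance matrices under quadratic-form concentration. arXiv:2609.09440.
- Marchenko and Pastur (1967). Distribution of eigenvalues for some sets of random matrices. *Mat. Sb.*
- Miyaguchi (2021). Asymptotically exact error characterization of offline policy evaluation with misspecified linear models. *NeurIPS*.
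- Perdomo, Krishnamurthy, Bartlett and Kakade (2023). A complete characterization of linear estimators for offline policy evaluation. *JMLR*.
- Phillips (1989). Partially identified econometric models. *Econometric Theory*.
- Pisier and Xu (1997). Non-commutative martingale inequalities. *Comm. Math. Phys.*
- Soven (1967). Coherent-potential model of substitutional disordered alloys. *Phys. Rev.*
- von Soosten and Warzel (2019). Random characteristics for Wigner matrices. *Electron. Commun. Probab.*
- Whittle (1960). Bounds for the moments of linear and quadratic forms in independent variables. *Theory Probab. Appl.*

# A Proof of Theorem 2

We use a more general statement about random matrices. In Theorem 9 and Corollary 10, $(\Phi_i,D_i)$ are i.i.d. copies of any pair satisfying $\|\Phi x\|_{4p},\|Dx\|_{4p}\le L|x|$ for all $x$. For a deterministic matrix $A_\circ$, put

$$\hat A=A_\circ+\frac1n\sum_i\Phi_i^\top D_i ,$$

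and read Definitions 1 and 2 with $G=(A_\circ+\mathbb EY)^{-1}$.

**Theorem 9.** *Let $\Omega$ be stable and $\tau=\max(1,\|G\|)/\sqrt n$. There is an event $\mathcal E$ with $\mathbb P(\mathcal E^c)\le C\tau^{p/3}$ on which $\hat A$ is invertible. Moreover, for all deterministic $x,y$,*
$$\|1_{\mathcal E}\,x^\top(\hat A^{-1}-G)y\|_{p/2}\le C|G^\top x||Gy|/\sqrt n .$$

The proof is in Section B.

**Corollary 10.** *In the setting of Theorem 9, let $y\in\mathbb R^H$ be a function of the episode. Put $\sigma=\|y\|_{4p}$ and $\theta=G\,\mathbb E[\Phi^\top\Omega y]$, and suppose $|\theta|\le L\sigma<\infty$. With probability at least $1-C\tau^{p/3}-Cu^{-p/2}$, the matrix $\hat A$ is invertible and*
$$\Big|x^\top\hat A^{-1}\frac1n\sum_i\Phi_i^\top y_i-x^\top\theta\Big|\le\frac{u\sigma|G^\top x|}{\sqrt n}.$$

*Proof.* The case $\sigma=0$ is immediate. Otherwise let $\Phi'=(\Phi,0)$, $D'=(D,-y/\sigma)$ and $A_\circ'=\operatorname{diag}(A_\circ,1)$, and keep $\Omega$. Then

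$$G'=\begin{pmatrix}G&\theta/\sigma\\0&1\end{pmatrix},\qquad D'G'\Phi'^\top=DG\Phi^\top,\qquad G'Y'=\begin{pmatrix}GY&*\\0&0\end{pmatrix}.$$

The defect is unchanged. The index is also unchanged, because $\mathbb E[G'Y'\otimes G'Y']$ is block triangular and its only nonzero diagonal block is $\mathbb E[GY\otimes GY]$.

Apply Theorem 9, with a larger $L$, to the vectors $(x,0)$ and $e_{K+1}$. We have $|G'e_{K+1}|\le C$. We also have $|G'^\top(x,0)|\le C|G^\top x|$, since $|x^\top\theta|\le C\sigma|G^\top x|$ by Cauchy–Schwarz. Markov's inequality finishes the proof. ∎

To prove Theorem 2, take $A_\circ=0$ and $y=\delta$. Since $\mathbb E[\Phi^\top\Omega\delta]=0$, Corollary 10 bounds $|\hat J(\pi)-x_0^\top\theta_\Omega|$ by the right side of (1).

It remains to evaluate the center. The flow equation $\nu=(1-\gamma)p_0^\pi+\gamma\nu P$ gives

$$(1-\gamma)\big(J(\pi)-x_0^\top\theta_\Omega\big)=\langle\mathcal R_B^\Omega\rangle_\nu=\langle\mathcal R_B^\Omega\mathcal R_\chi\rangle_\mu+\langle\mathcal R_B^\Omega w^\sharp\rangle_\mu .$$

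Given the $j$-th query and the past, $\delta_j$ has mean $\mathcal R_B^\Omega(s_j,a_j)$. The last term is therefore $\mathbb E[\mathbf w^\top\delta]/\mathbb EH$. Since $\mathbf w$ is a fixed combination of the columns of $\Phi$, we have $\mathbb E[\mathbf w^\top\Omega\delta]=0$. Hence the last term equals $\mathcal L^\Omega$. ∎

# B Proof of Theorem 9

In this section write $G_0$ for $G$, and put $\bar Y=\mathbb EY$ and $\epsilon=\tau^{1/3}$. Note that $n^{-1/2}\le\epsilon^3$ and $\|\bar Y\|\le C$. We may assume that $\tau$ is smaller than a suitable constant, since otherwise $\mathcal E=\emptyset$ works.

For a deterministic matrix $M$ and a random $H\times H$ matrix $g$, the Minkowski and Hölder inequalities give

$$\begin{gathered}\|\Phi M\|_{4p},\ \|DM\|_{4p}\le L|M|,\qquad\|DM\Phi^\top\|_{2p},\ \|DMD^\top\|_{2p}\le L^2\|M\|_*,\\ \|\mathbb E[\Phi^\top\Omega g\Omega^\top\Phi]\|\le C\|g\|_2 .\end{gathered}\tag{3}$$

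We also use $\|M_1MM_2\|_*\le|M_1|\,\|M\|\,|M_2|$.

## B.1 Two Lemmas

**Lemma 11.** *There is $N\succeq0$ with $\|N\|\le C$ such that $V_0=G_0(I+N)G_0^\top$ satisfies $N=\mathbb E[YV_0Y^\top]/n$.*

*Proof.* Since $\lambda<1$, we may define $V_0=\sum_{k\ge0}\mathcal T^k(G_0G_0^\top)$ and $N=\mathbb E[YV_0Y^\top]/n$. Only the bound on $N$ needs proof.

Factor $\mathcal T=\mathcal B\mathcal D$, where

$$\mathcal DV=DVD^\top/n,\qquad\mathcal Bg=G_0\mathbb E[\Phi^\top\Omega g\Omega^\top\Phi]G_0^\top .$$

The operator $\mathcal K=\mathcal D\mathcal B$ acts on square-integrable matrix functions of an episode. It has finite rank and spectral radius $\lambda$. Its integral kernel is $g\mapsto kgk^\top/n$, where $k=DG_0\Phi'^\top\Omega'$ and primes denote an independent episode. By (3), its squared Hilbert–Schmidt norm is

$$\mathbb E|k|^4/n^2\le C|G_0|^4/n^2\le C .$$

We bound its resolvent by the classical Schur-form argument. On the span of the ranges of $\mathcal K$ and $\mathcal K^*$, take a complex orthonormal basis in which $\mathcal K$ is upper triangular. Then $I-\mathcal K=(I-\mathcal K_{\rm diag})(I-R)$, where $\|(I-\mathcal K_{\rm diag})^{-1}\|\le L$ and $R$ is strictly upper triangular with $|R|\le C$. If $y=x+Ry$, then

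$$|y_{\ge j}|^2\le(1+2|R_{j\cdot}|^2)|y_{>j}|^2+2|x_j|^2 .$$

Hence $|y|^2\le2e^{2|R|^2}|x|^2$, and so $\|(I-\mathcal K)^{-1}\|\le C$.

Finally, $\mathcal DV_0=(I-\mathcal K)^{-1}\mathcal D(G_0G_0^\top)$ has $L^2$ norm at most $C$. The last bound in (3) gives $\|N\|\le C$. ∎

Let $\mathbb E_t$ and $\|\cdot\|_{q|t}$ denote the expectation and the $L^q$ norm given the first $t-1$ episodes.

**Lemma 12.** *Let $X_0,\dots,X_n$ be adapted, with increments $dX_t=X_t-X_{t-1}$. Let $[\cdot]$ be a Hilbert seminorm and $2\le q\le2p$, or let $[M]=n^{-1/2}\|DM\Phi^\top\|_p$, taken over a fresh episode, and $q=p$. Suppose that for all $t$,*
$$\sqrt n\,\big\|[dX_t]\big\|_q+n\,\big\|[\mathbb E_tdX_t]\big\|_q\le\alpha+C\big\|[X_{t-1}-X_0]\big\|_q .$$
*Then $\|\max_t[X_t-X_0]\|_q\le C\alpha$.*

*Proof.* Let $m_t=\|\max_{s\le t}[X_s-X_0]\|_q$. Split $X$ into a martingale and a drift. Burkholder's inequality in Hilbert space and Minkowski's inequality give

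$$m_t\le C\Big(\sum_{s\le t}\|[dX_s]\|_q^2\Big)^{1/2}+\sum_{s\le t}\|[\mathbb E_sdX_s]\|_q .$$

For the second seminorm, apply Burkholder's inequality with the fresh episode fixed, and integrate over it before using Minkowski's inequality. Thus $m_t^2\le C\alpha^2+(C/n)\sum_{s<t}m_s^2$. Gronwall's inequality completes the proof. ∎

## B.2 The Interpolation

Let

$$A_t=A_\circ+\frac1n\sum_{i\le t}\Phi_i^\top D_i+\Big(1-\frac tn\Big)\bar Y,\qquad\Gamma_t=I+\Big(1-\frac tn\Big)N .$$

We construct stopped versions $G_t$ of $A_t^{-1}$ and $V_t$ of $A_t^{-1}\Gamma_tA_t^{-\top}$. With $L^q$ norms taken over a fresh episode only, define

$$a_t=\frac{\|D(G_t-G_0)\Phi^\top\|_p}{\sqrt n},\qquad b_t=\frac{|V_t|}n,\qquad c_t=\frac{\big((\operatorname{tr}(V_t-V_0))^2+\|D(V_t-V_0)D^\top\|_2^2\big)^{1/2}}n .$$

Call time $t$ *good* if $a_t\le1/\epsilon$, $b_t\le\epsilon^2$ and $c_t\le1$. After the first time that is not good, we freeze $G_t$ and $V_t$.

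Suppose that all times before $t$ are good. Abbreviate $(G,a,b,c)=(G_{t-1},a_{t-1},b_{t-1},c_{t-1})$, and put $W=G\Gamma_tG^\top$. Since $GG^\top\preceq W\preceq V_{t-1}$ and $\operatorname{tr}V_0\le Cn$,

$$|G|^2\le\operatorname{tr}W\le Cn,\qquad\|G\|^2\le|GG^\top|\le|W|\le nb\le n\epsilon^2.\tag{4}$$

The matrices $U=(I-\bar YG/n)^{-1}$ and $U'=(I-G\bar Y/n)^{-1}$ therefore exist. They are within $C/\sqrt n$ of $I$ in operator norm, and $GU=U'G=G+GU\bar YG/n$.

Put $\Theta=I+D_tGU\Phi_t^\top/n$ and

$$\Xi=\Theta-\Omega_t^{-1}=\Delta_t+\frac1nD_t(G-G_0)\Phi_t^\top+\frac1{n^2}D_tGU\bar YG\Phi_t^\top .$$

By stability, (3) and (4),

$$\|\Xi\|_{p|t}\le C(1+a)/\sqrt n.\tag{5}$$

If $|\Xi|\le1/(2L)$, let $\tilde\Omega=\Theta^{-1}$. Otherwise call the step *truncated* and let $\tilde\Omega=\Omega_t$. In both cases,

$$\|\tilde\Omega\|\le2L,\qquad\|\tilde\Omega-\Omega_t\|\le2L^2|\Xi|.$$

Now define

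$$\tilde Y=U\Phi_t^\top\tilde\Omega D_tU',\qquad T=\tilde Y-U\bar Y,\qquad G_t=G-\tfrac1nGTG,\qquad V_t=G_t\Gamma_tG_t^\top .$$

If $G=A_{t-1}^{-1}$, then $GU=(A_{t-1}-\bar Y/n)^{-1}$. If the step is also untruncated, the Woodbury identity gives $G_t=A_t^{-1}$.

Since $V_{t-1}=W+GNG^\top/n$, we have

$$dV_t=-\frac1n\big(GTW+WT^\top G^\top\big)+\frac1nG\Big(\frac1nTWT^\top-N\Big)G^\top.\tag{6}$$

## B.3 One-Step Bounds

**Lemma 13.** *Suppose that all times before $t$ are good. For matrices $M_1,M_2$ determined by the past,*

$$\big\|\,\|M_1TM_2\|_*\big\|_{2p|t}\le C|M_1||M_2|,\tag{7}$$

$$\|\mathbb E_tT\|\le C(1+a)/\sqrt n,\qquad\|G\|\,\|\mathbb E_tT\|\le C,\tag{8}$$

$$\big\|\tfrac1n\mathbb E_t[TWT^\top]-N\big\|\le C(c+\epsilon^2).\tag{9}$$

*Proof.* We have $\|M_1\tilde YM_2\|_*\le2L|\Phi_tU^\top M_1^\top||D_tU'M_2|$. So (3) gives (7), and the same bound holds with $\tilde Y$ or $Y_t$ in place of $T$.

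In $\tilde Y$, replace $U,\tilde\Omega,U'$ one at a time by $I,\Omega_t,I$. Use (5) and Hölder's inequality with exponents $(8,4,8)$. For a unit vector $x$ and any $M$ determined by the past, this gives

$$\|x^\top(\tilde Y-Y_t)M\|_{2|t}\le C(1+a)|M|/\sqrt n\le C\epsilon^2|M|.\tag{10}$$

Taking $M$ to be a unit vector and using $\|(U-I)\bar Y\|\le C/\sqrt n$ proves the first part of (8). The second part follows from $\|G\|\le\epsilon\sqrt n$ and $a\le1/\epsilon$.

For (9), we make three replacements in $\mathbb E_t[TWT^\top]$ and measure the changes in operator norm.

- Replacing $T$ by $\tilde Y$ costs at most $C\|W\|\le Cn\epsilon^2$, because $\|U\bar Y\|$ and $\|\mathbb E_t\tilde Y\|$ are at most $C$.
- Replacing $\tilde Y$ by $Y_t$ costs at most $C\epsilon^2\operatorname{tr}W\le Cn\epsilon^2$, by (10) with $M=W^{1/2}$.
- Replacing $W$ by $V_0$ costs at most $C\|D(W-V_0)D^\top\|_2\le C(nc+1)$. This uses (3) and $\|V_{t-1}-W\|_*\le C$.

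What remains is $\mathbb E[YV_0Y^\top]=nN$. ∎

## B.4 Closing the Bounds

We apply Lemma 12 five times. Increments vanish after freezing, so it suffices to use the bounds above.

*Step 1: $a_t$.* For the seminorm defining $a_t$, the bounds (3), (4), (7) and (8) give

$$\sqrt n\,\|[dG_t]\|_{p|t}\le C,\qquad n[\mathbb E_tdG_t]\le C(1+a).$$

Hence $\|\max_ta_t\|_p\le C$.

*Step 2: $b_t$.* Note that $\|GTWT^\top G^\top\|_*=|GTW^{1/2}|^2$. So (4), (6) and (7) give

$$\big\|\,\|dV_t\|_*\big\|_{p|t}\le C(\sqrt n\,b+1).\tag{11}$$

Next, (8), (9) and the inequality $|GMG^\top|\le\|M\||GG^\top|$ give $|\mathbb E_tdV_t|\le Cb$. Also $b_0\le C\|G_0\||G_0|/n\le C\tau$. Lemma 12 with the norm $|\cdot|/n$ yields $\|\max_tb_t\|_p\le C\tau=C\epsilon^3$.

*Step 3: $c_t$.* The seminorm defining $c_t$ is at most $C\|\cdot\|_*/n$. By (4), (8) and (9),

$$\|\mathbb E_tdV_t\|_*\le\frac2n|G|\,\|\mathbb E_tT\|\,|W|+\frac Cn|G|^2(c+\epsilon^2)\le C\big((1+a)\epsilon^2+c\big).$$

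Together with (11) and Step 1, this gives $\|\max_tc_t\|_p\le C\epsilon^2$.

Let $\mathcal E$ be the event that every time is good and no step is truncated. On $\mathcal E$ we have $G_n=\hat A^{-1}$. Markov's inequality, Steps 1–3 and (5) give

$$\mathbb P(\mathcal E^c)\le C\epsilon^p+Cn^{1-p/2}\le C\tau^{p/3}.$$

*Step 4: $G_ty$ and $G_t^\top x$.* By (7) and (8),

$$\sqrt n\,\|dG_t\,y\|_{2p|t}+n|\mathbb E_tdG_t\,y|\le C|Gy| .$$

Hence $\|\max_t|G_ty|\|_{2p}\le C|G_0y|$. In the same way, $\|\max_t|G_t^\top x|\|_{2p}\le C|G_0^\top x|$.

*Step 5: $x^\top G_ty$.* Again by (7) and (8),

$$\sqrt n\,\|x^\top dG_t\,y\|_{p/2|t}+n|x^\top\mathbb E_tdG_t\,y|\le C(1+a)|G^\top x||Gy|/\sqrt n .$$

By Hölder's inequality and Steps 1 and 4, the right side has $L^{p/2}$ norm at most $C|G_0^\top x||G_0y|/\sqrt n$. Lemma 12 with $q=p/2$ completes the proof. ∎

# C Proof of Theorem 5

We first record a criterion for bounding the index. If $\Pi$ is a product of $k$ independent copies of $GY/\sqrt n$, then $\mathcal T^k(M)=\mathbb E[\Pi M\Pi^\top]$. Hence $|\mathcal T^k(M)|\le\|M\|\operatorname{tr}\mathcal T^k(I)$, and $\lambda=\lim_k(\operatorname{tr}\mathcal T^k(I))^{1/k}$. It follows that $\lambda\le\lambda_0$ whenever, for some $R\succ0$,

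$$\mathcal T(R)\preceq\lambda_0R,\qquad\text{or}\qquad\operatorname{tr}(R\,\mathcal T(V))\le\lambda_0\operatorname{tr}(RV)\ \text{ for all }V\succeq0.\tag{12}$$

*Existence.* Write $\operatorname{Re}M=(M+M^\top)/2$, so that $\operatorname{Re}(M^{-1})=M^{-1}(\operatorname{Re}M)M^{-\top}$. Suppose $\operatorname{Re}\mathsf G\succeq0$. Since $\operatorname{Re}\zeta^{-1}=\eta I/(1+\eta^2)$, we get $\|\mathsf W\|\le2/\eta$ and $\operatorname{Re}\mathsf W\succeq0$.

Thus $\mathsf G\mapsto(\eta I+\mathbb E[Z^\top\mathsf WZ])^{-1}$ maps the compact convex set $\{\operatorname{Re}\mathsf G\succeq0,\ \|\mathsf G\|\le1/\eta\}$ continuously into itself. Brouwer's theorem gives a solution of (2).

*Stability.* Any solution yields an exact tilt $\mathsf W\zeta^{-1}$ for the pair $(Z,\zeta Z)$ with $A_\circ=\eta I$. Let $R=\operatorname{Re}\mathsf G$. Using the identity for $\operatorname{Re}(M^{-1})$ twice gives

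$$R\succeq\eta\mathsf G\mathsf G^\top+\mathcal T(R).$$

Since $\|\mathsf G^{-1}\|\le3/\eta$, we also have $R\preceq(3/\eta)\mathsf G\mathsf G^\top$. By (12), $\lambda\le1-\eta^2/3$. Moreover $|\mathsf G|^2\le2K/\eta^2$. So the tilt is stable, with a constant depending on $\eta$. Uniqueness follows from Section E.1.

*Comparison.* Put $S_1=I+\hat\Sigma$, $S_2=I+\hat\Lambda$ and $\hat b=\frac1n\sum_i\Phi_i^\top r_i$. Define

$$\hat J_\eta=\binom0{x_0}^{\!\top}\begin{pmatrix}\eta S_1&\hat A\\-\hat A^\top&\eta S_2\end{pmatrix}^{-1}\binom{\hat b}0 .$$

Corollary 10 with $y=(r,0)$ gives $|\hat J_\eta-J_\eta|\le u|x_0|\|r\|_{4p}/\sqrt n$ with the stated probability.

Suppose that $\hat A$ is invertible, and let $M=S_1^{-1/2}\hat AS_2^{-1/2}$. Solving the block system gives

$$\hat J(\pi)-\hat J_\eta=(S_1^{1/2}\hat\beta)^\top\,\eta^2M(M^\top M+\eta^2I)^{-1}\,(S_2^{1/2}\hat\theta).$$

The middle factor has norm at most $\eta/2$. ∎

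# D Proof of Theorem 7

Write $c=K/n$.

**Part 1.** Take $\Omega=1-c$, so that $G=A^{-1}/(1-c)$. Then $|G|^2=O(n)$ and $\|G\|^2=o(n)$. Since $\mathbb E[DG\Phi^\top]/n=c/(1-c)$, the defect has mean zero. Homogeneity gives $\|\Delta\|_p\le L|G|/n=O(n^{-1/2})$.

The variable $|A^{-1}\Phi^\top|^2$ has mean $\kappa$. Its standard deviation is at most $L|A^{-2}|\le L\sqrt\kappa/\rho_K=o(n)$. So for $V\succeq0$, Cauchy–Schwarz and (3) give

$$\operatorname{tr}\mathcal T(V)=\tfrac1n\mathbb E\big[|A^{-1}\Phi^\top|^2\,DVD^\top\big]\le\big(\kappa/n+o(1)\big)\operatorname{tr}V .$$

By (12), $\Omega$ is eventually stable for a fixed larger $L$. Theorem 2 applies.

**Part 2.** Fix $\lambda_0\in(\limsup c,1)$ and take $n$ large. Constants may now depend on $\lambda_0$ and $\limsup c$.

*Choice of regularization.* Let $f(s)=\frac1n\sum_k(s^2+\rho_k^2)^{-1}$. As $s$ goes from $0$ to $\infty$, the function $(1+s^2)f(s)$ goes from $\kappa/n$ to $c$. Choose $s>0$ with $(1+s^2)f(s)=\lambda_0$, and write $f=f(s)$. From

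$$\frac{\kappa/n}{1+s^2/\rho_K^2}\le\lambda_0\le\frac{c(1+s^2)}{s^2}$$

we obtain

$$ns^2\to\infty,\qquad s^2\le c/(\lambda_0-c).\tag{13}$$

*An explicit tilt.* With $Z$ and $\mathsf i$ as in Section 3.1.3, let

$$\mathsf G=\big(\mathbb E[Z^\top(sI+\mathsf i)Z]\big)^{-1}=\begin{pmatrix}sI&A\\-A&sI\end{pmatrix}^{-1}.$$

Then $\mathsf G^\top\mathsf G=\mathsf G\mathsf G^\top$ is block diagonal, with both blocks equal to $(s^2I+A^2)^{-1}$. Hence $|\mathsf G|^2\le2n$ and $\|\mathsf G\|^2=o(n)$. Direct computation gives

$$\tfrac1n\mathbb E[Z\mathsf GZ^\top]=sfI-(c-s^2f)\mathsf i,\qquad\tfrac1n\mathbb E[Z\mathsf G^\top\mathsf GZ^\top]=fI .$$

Redefine $\zeta$ by

$$\zeta^{-1}=(sI+\mathsf i)^{-1}-\tfrac1n\mathbb E[Z\mathsf GZ^\top]=\frac{s(1-\lambda_0)I-m\,\mathsf i}{1+s^2},\qquad m=1-c+(\lambda_0-c)s^2 .$$

By (13), $m\in[1-c,1]$, so $\zeta$ and $\zeta^{-1}$ are bounded. We can write $\zeta=t(\eta I+\mathsf i)$ with $t>0$, where

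$$\eta=\frac{s(1-\lambda_0)}m\le s,\qquad\frac\eta t=s(1-\lambda_0)\frac{1+\eta^2}{1+s^2}\le s(1-\lambda_0).\tag{14}$$

For the pair $(Z,\zeta Z)$, the constant tilt $(sI+\mathsf i)\zeta^{-1}$ has inverse mean $\mathsf G$. Its defect is $\zeta(Z\mathsf GZ^\top-\mathbb EZ\mathsf GZ^\top)/n$, which is $O(n^{-1/2})$ in $L^p$ by homogeneity.

Since $|\mathsf G^\top\mathsf G|=o(n)$, the argument of part 1 gives

$$\operatorname{tr}\mathcal T(V)\le\big((1+s^2)f+o(1)\big)\operatorname{tr}V=(\lambda_0+o(1))\operatorname{tr}V .$$

The tilt is therefore stable.

*Divergence of the weights.* Apply Theorem 9 to

$$\mathsf A=\frac1n\sum_iZ_i^\top\zeta Z_i=t\begin{pmatrix}\eta\hat\Sigma&\hat A\\-\hat A^\top&\eta\hat\Lambda\end{pmatrix},\qquad y=\binom0{x_0}.$$

We have $y^\top\mathsf Gy=s\,\varsigma^2(s^2)$ and $|\mathsf Gy|^2=|\mathsf G^\top y|^2=\varsigma^2(s^2)$. By (13),

$$y^\top\mathsf A^{-1}y=(1+o_P(1))\,s\,\varsigma^2(s^2).$$

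Let $\hat C=x_0^\top\hat A^{-1}\hat\Sigma\hat A^{-\top}x_0$, with $\hat C=\infty$ if $\hat A$ is singular. If $\hat A$ is invertible, so is $\hat\Sigma$, and a Schur complement gives

$$y^\top\mathsf A^{-1}y=\frac1t\,x_0^\top\big(\eta\hat\Lambda+\eta^{-1}\hat A^\top\hat\Sigma^{-1}\hat A\big)^{-1}x_0\le\frac\eta t\,\hat C .$$

Combining this with (13) and (14),

$$\hat C\ge(1-o_P(1))\frac{\varsigma^2(s^2)}{1-\lambda_0}\ge(1-o_P(1))\frac{\lambda_0-c}{1-\lambda_0}\,\varsigma^2(c).$$

Since $\lambda_0$ can be arbitrarily close to $1$, we conclude that $\hat C/\varsigma^2(c)\to\infty$ in probability.

*Anti-concentration.* Condition on all $(s_i,a_i,s_i')$, and suppose that $\hat A$ is invertible. Then $\hat J(\pi)=\sum_iu_ir_i$ with fixed weights satisfying $\sum_iu_i^2=\hat C/n$. The rewards are independent and bounded, with variance at least $1/L$.

The second moment of $\hat J(\pi)-j_n$ is therefore at least $\hat C/(Ln)$. Its fourth moment is at most a constant, depending only on $L$, times the squared second moment. By the Paley–Zygmund inequality, $|\hat J(\pi)-j_n|^2\ge\hat C/(2Ln)$ with conditional probability at least some $c_0>0$. ∎

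# E Proofs of Propositions in the Main Text

## E.1 Proposition 1

The argument allows any $A_\circ$. Let $\Omega_1,\Omega_2$ be exact tilts with indices below one, and let $M=G_1-G_2$. Then $\Omega_2-\Omega_1=\Omega_1DM\Phi^\top\Omega_2/n$, so

$$M=G_1\mathbb E[Y_2-Y_1]G_2=\tfrac1n\mathbb E[G_1Y_1MY_2G_2].$$

Iterate this $k$ times with independent episodes, and note that $Y_2G_2=G_2^{-1}(G_2Y_2)G_2$. Cauchy–Schwarz gives

$$|M|^2\le C'\operatorname{tr}\mathcal T_1^k(I)\operatorname{tr}\mathcal T_2^k(I),$$

with $C'$ independent of $k$. The right side tends to zero. Hence $G_1=G_2$ and $\Omega_1=\Omega_2$. ∎

## E.2 Proposition 3

There is one action, and the states are $(z,x)\in\{\pm1\}\times\{\pm1\}^m$ with $m=\alpha n$. The next state is $(z',z'x)$, where $z'$ is a fresh uniform sign. The reward is $z$, and $p_0$ is uniform.

We work in the original coordinates. In both parts $\Sigma$ and $\Lambda$ are block diagonal, with eigenvalues bounded above and below. Assumption 1 thus follows from Khintchine's inequality. The defect and the index do not depend on the coordinates.

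*Part 1.* Let $\mu$ be uniform and $\phi=(1,z,x)$. Then $Q^\pi=z$, $\nu/\mu=1$, $J(\pi)=0$ and $A=\operatorname{diag}(1-\gamma,I)$. The temporal difference of the features is

$$D=(1-\gamma,\ z-\gamma z',\ (1-\gamma z')x^\top).$$

Take $\Omega=1/(1+t(1-\gamma z'))$. By the choice of $t$, we have $\mathbb E\Omega=1-\alpha$ and $\mathbb E[\Omega(1-\gamma z')]=\alpha/t$. Also $b:=\mathbb E[\Omega z']/\mathbb E\Omega=\gamma t/(1+t)$. Hence $\mathbb EY$ is block diagonal, with blocks

$$(1-\alpha)\begin{pmatrix}1-\gamma&-\gamma b\\0&1\end{pmatrix}\qquad\text{and}\qquad\frac\alpha tI_m .$$

So $\|G\|=O(1)$ and $DG\Phi^\top/n=t(1-\gamma z')+O(1/n)$. The defect is $O(1/n)$.

To bound the index, let $q=\mathbb E[\Omega^2(1-\gamma z')^2]$. Let $R$ be the identity on the $x$-block and a large constant multiple of the identity on the other block, so that $\mathbb E[\Omega^2D^\top D]\preceq qR$. Since $\Phi G^\top RG\Phi^\top/n=t^2/\alpha+O(1/n)$, criterion (12) gives

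$$\lambda\le\frac{t^2q}\alpha+O(1/n)=\frac{\mathbb E(1-\Omega)^2}{\mathbb E(1-\Omega)}+O(1/n).$$

This is bounded away from one because $0<\Omega<1$. So $\Omega$ is stable for some fixed $L$.

Finally, $\theta_\Omega=(\gamma b/(1-\gamma),1,0)$, because the corresponding error $\delta=\gamma(z'-b)$ satisfies $\mathbb E[\Phi^\top\Omega\delta]=0$. By Theorem 2, $\hat J(\pi)=\gamma b/(1-\gamma)+O_P(n^{-1/2})$.

*Part 2.* Let $\phi=(f(z),x)$ with $f(z)=1+(1-\gamma/2)z>0$. The function $f(f-\gamma)$ is negative at $z=-1$ and positive at $z=1$. Choose the law of $z$ under $\mu$ so that this function has mean zero, keeping $x$ uniform and independent of $z$. Then $A$ is block diagonal with $A_{11}=0$.

For the same $\Omega$,

$$(\mathbb EY)_{11}=-(1-\alpha)\gamma(1-\gamma/2)\,b\,\mathbb Ef\ne0,$$

and the $x$-block is unchanged. The verification of stability is the same as in part 1. ∎

## E.3 Proposition 4

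Let $\tilde\Phi=\Phi M_\Phi$ and $\tilde D=DM_D$. Then $\mathbb E\tilde\Phi^\top\tilde D=I$, and so $v\ge1$.

For $\|M\|\le3/2$, put $\Omega_M=(I+\tilde DM\tilde\Phi^\top/n)^{-1}$. Since $\|\tilde DM\tilde\Phi^\top\|/n\le1/(4v)$, we have $\|\Omega_M-I\|\le1/(3v)$. Cauchy–Schwarz then gives $\|\mathbb E[\tilde\Phi^\top\Omega_M\tilde D]-I\|\le1/3$.

Hence $M\mapsto(\mathbb E[\tilde\Phi^\top\Omega_M\tilde D])^{-1}$ maps the ball $\|M\|\le3/2$ continuously into itself. A fixed point gives an exact tilt with $G=M_DMM_\Phi^\top$. It satisfies

$$\|\Omega\|\le\tfrac43,\qquad\|G\|\le\tfrac32v,\qquad|G|^2\le\tfrac94v|M_\Phi|^2\le\tfrac94vB\le n .$$

Finally,

$$\mathcal T(M_DM_D^\top)\preceq\frac94\cdot\frac{16}9\cdot\frac{Bv}n\,M_DM_D^\top ,$$

so $\lambda\le1/2$ by (12). ∎

## E.4 Proposition 6

In this proof $C$ is universal. For random symmetric $2K\times2K$ matrices, let $\|X\|_{(s)}$ be the Schatten $L^s$ norm, formed with the expectation of the normalized trace. We use two published inequalities, valid for $s\ge2$:

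$$\Big\|\sum_im_i\Big\|_{(s)}\le Cs\Big\|\sum_im_i^2\Big\|_{(s/2)}^{1/2},\qquad\Big\|\sum_i\mathbb E[X_i|\mathcal G_i]\Big\|_{(s/2)}\le Cs^2\Big\|\sum_iX_i\Big\|_{(s/2)}.$$

The first holds for symmetric martingale differences $m_i$ (Pisier and Xu, 1997). The second holds for $X_i\succeq0$ and any increasing filtration $\mathcal G_i$ (Junge, 2002). The orders of the constants are given by Junge and Xu (2005).

*Invertibility.* With $\tilde\Phi,\tilde D$ as in Section E.3, let $X_i=(\tilde\Phi_i,\tilde D_i)^\top(\tilde\Phi_i,\tilde D_i)$. Then $X_i^2\preceq2BX_i$ and $\|\sum_i\mathbb EX_i\|\le2nv$.

Let $\mathbb E^j$ condition on the first $j$ transitions, with $\mathbb E^j=\mathbb E$ for $j\le0$. We use the standard decomposition by lag,

$$\sum_i(X_i-\mathbb EX_i)=\sum_{h\ge0}\sum_im_{i,h},\qquad m_{i,h}=(\mathbb E^{i-h}-\mathbb E^{i-h-1})X_i .$$

The two conditional laws in $m_{i,h}$ differ by a signed measure of total variation norm at most $4g(h)$, where $g(0)=1$. Cauchy–Schwarz gives

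$$m_{i,h}^2\preceq8Bg(h)(\mathbb E^{i-h}+\mathbb E^{i-h-1})X_i .$$

Apply the two inequalities for each $h$ and sum over $h$. For $R=\|\sum_i(X_i-\mathbb EX_i)\|_{(s)}$ this yields

$$R\le Cs^2G_{\rm mix}\sqrt{B(R+2nv)}.$$

Take $s=2+\log(2K/\varepsilon)$. For large $C_0$ we get $R\le n/(2e)$. By Markov's inequality, $\|\sum_i(X_i-\mathbb EX_i)\|\le n/2$ except with probability $2Ke^{-s}\le\varepsilon$. Call this event $\mathcal E$. On it, $\tilde A=M_\Phi^\top\hat AM_D$ satisfies $\|\tilde A-I\|\le1/2$.

*The error.* Let $x=M_D^\top x_0$ and $\hat z=\frac1n\sum_i\tilde\Phi_i^\top\delta_i$, which has mean zero. Then

$$\hat J(\pi)-x_0^\top\theta_I=x^\top\hat z+\big((I-\tilde A)^\top x\big)^\top\tilde A^{-1}\hat z .$$

Under the mixing condition, the variance of a sum of functions of single transitions is at most $2G_{\rm mix}$ times the sum of their variances (Miyaguchi, 2021, Proposition 24). Since $\tilde\Phi x=w$, this gives

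$$\|x^\top\hat z\|_2^2\le\frac{2G_{\rm mix}}n\|w\delta\|_2^2,\qquad\|\hat z\|_2^2\le\frac{2G_{\rm mix}B}n\|\delta\|_2^2,\qquad\|(I-\tilde A)^\top x\|_2^2\le\frac{2G_{\rm mix}B}n\|w\|_2^2 .$$

On $\mathcal E$ we have $\|\tilde A^{-1}\|\le2$, so Cauchy–Schwarz gives the stated bound around $x_0^\top\theta_I$. This center is evaluated as in Section A. ∎

## E.5 Proposition 8

Let $\rho=\sqrt{1-\gamma^2}$. All canonical correlations equal $\rho$, and $J(\pi)=0$ and $\mathcal R_B=0$. The case $\beta>1$ follows from Theorem 7. Now let $\beta<1$.

For independent standard Gaussian $n\times k$ matrices $F$ and $N$, put $X=\rho F+\gamma N$ and

$$W_k(y)=F(X^\top F)^{-1}y,\qquad Z_k=1/|W_k(e_1)|.$$

For $k=K$, the stacked features and temporal differences can be written as $F$ and $\rho X$. Thus $\hat J(\pi)=W_K(e_1)^\top r/\rho$, where $r$ is the stacked reward. The vector $W_K(e_1)$ is rotation invariant in $\mathbb R^n$, and $|r|=\sqrt n$. Hence

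$$\hat J(\pi)\overset d=\frac{\sqrt n\,U_1}{\rho Z_K},\tag{15}$$

where $U$ is an independent uniform unit vector in $\mathbb R^n$.

*A recursion for $Z_k$.* Let $E$ be the span of the columns $F_2,\dots,F_k$. Write $F_1=\chi_{n-k+1}f+g_E$. Here $f$ is a uniform unit vector in $E^\perp$, $g_E$ is standard Gaussian in $E$, and the three variables are independent given the other columns.

Let $y=(N_j^\top f)_{j\ge2}$, and build $W_{k-1}$ from columns $2,\dots,k$. The unit vector in the column space of $F$ that is orthogonal to $X_2,\dots,X_k$ is, up to sign,

$$e=q\,(f-\gamma W_{k-1}(y)),$$

where $q>0$ is the normalizing factor. We have $Z_k=|e^\top X_1|$.

The map $W_{k-1}$ depends on $N_2,\dots,N_k$ only through their projections onto $E$. So $y$ is standard Gaussian and independent of it. Rotation invariance in $\mathbb R^{k-1}$ gives $|W_{k-1}(y)|\overset d=\chi_{k-1}/Z_{k-1}$. Moreover, $e$ does not depend on $\chi_{n-k+1}$, $g_E$ or $N_1$. With independent variables and $g\sim N(0,1)$, we obtain

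$$Z_k\overset d=\Big|\rho\,\chi_{n-k+1}\,q+\sqrt{1-\rho^2q^2}\,g\Big|,\qquad q^2=\frac{Z_{k-1}^2}{Z_{k-1}^2+\gamma^2\chi_{k-1}^2}.\tag{16}$$

*Its limit.* From (16) and $Z_k\le|X_1|$,

$$\mathbb EZ_k^2\le1+\frac{\rho^2(n-k)}{\gamma^2(k-3)}\,\mathbb EZ_{k-1}^2,\qquad\mathbb EZ_k^2\le n .$$

Uniformly over $K-\sqrt K\le k\le K$, the coefficient tends to $a^2:=(\beta-\rho^2)/\gamma^2<1$. Hence $\limsup_K\mathbb EZ_{K-j}^2\le1/(1-a^2)$ for every fixed $j$.

Uniformly on bounded sets, the recursion (16) converges in probability to $Z\mapsto|aZ+g|$. After $j$ steps from $Z$, this limiting recursion has the law of $|a^jZ+\sum_{i<j}a^ig_i|$. Letting $K\to\infty$ and then $j\to\infty$ shows that $Z_K$ converges in law to $|g|/\sqrt{1-a^2}$.

Finally, $1-a^2=(1-\beta)/\gamma^2$, and $\sqrt n\,U_1$ is asymptotically standard normal. Substituting into (15) gives the stated Cauchy limit. ∎
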